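# Exponential Biased Teaching with Regular Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the teaching of regular languages to a learner that prefers the shortest consistent regular expression, where length counts every symbol. For every sufficiently large alphabet size $\sigma$, we prove that the languages of complexity at most $k$ need $2^{\Omega(k/\sigma)}$ examples *on average*, however long the examples may be. Over these alphabets, a sampling bias aligned with the learning bias therefore has finite expected biased teaching dimension only if it decays geometrically, and in particular only if its entropy is finite. For every fixed alphabet with at least two letters, we also determine the worst case up to the constant in the exponent. It is $2^{\Theta(k)}$ for expression length and $2^{\Theta(k^2)}$ for the number of states of a nondeterministic automaton. The average for small alphabets remains open.

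## 1 Introduction

A learner that returns the simplest consistent concept can be taught by refuting every other concept that is at least as simple as the target [5, 8]. Hernández-Orallo and Telle [12] call the number of examples required the *biased teaching dimension* (BTD). They ask how widely a distribution can be spread over an infinite class while the expected BTD stays finite, and in particular whether its entropy can be infinite.

For binary regular languages ordered by the number $k$ of states of the minimal deterministic automaton, they bound the BTD by $2^{2k-1}$. A distribution that decays geometrically in $k$, at a high enough rate, then gives a finite expectation. In their discussion they name the length of the shortest regular expression as another possible measure of simplicity, without analysing it.

For deterministic automata the exponential bound is far from the truth. Classical characteristic samples and test suites use $O(k^2)$ words [6, 9, 16], so polynomial decay is enough. We show that no such improvement is possible for regular expressions over large alphabets.

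The earlier negative results that we know measure other quantities. Those for characteristic samples of nondeterministic devices [1, 7] concern total length, and rest on the need for very long words. The BTD charges only one example for such a word. The hardness of learning regular expressions and nondeterministic automata [2, 4] is computational, whereas our teacher and learner have unlimited time.

Moreover, an exponential worst case says little about the expectation. Threshold functions and DNF formulas have exponential teaching dimension in the worst case but polynomial teaching dimension on average [3, 14]. The closest lower bound for an average is due to Kushilevitz, Linial, Rabinovich and Saks [13]. They show that any $N$ concepts have average teaching dimension $O(\sqrt N)$, and that a class built from the points and lines of a projective plane attains this. We borrow their idea that a point is hard to distinguish from the lines through it. Our difficulty is that the class is given, so the hard concepts must be numerous enough to affect an average over *all* short expressions.

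Our contributions are the following.

- For every sufficiently large alphabet size $\sigma$, the average BTD of the languages with an expression of at most $k$ symbols is $2^{\Omega(k/\sigma)}$ (Theorem 7).
- Over these alphabets, every aligned sampling bias with finite expected BTD decays geometrically. Its entropy is at most logarithmic in that expectation (Corollary 8).
- Over every fixed alphabet with at least two letters, the worst-case BTD is $2^{\Theta(k)}$ for expression length and $2^{\Theta(k^2)}$ for nondeterministic states (Theorem 9). In particular, the bound $2^{2k-1}$ fails for nondeterministic automata.

## 2 Teaching sets for regular expressions: learning bias

Let $\Sigma$ be an alphabet with $\sigma\ge2$ letters. A concept is a regular language $c\subseteq\Sigma^*$, and an example for $c$ is a word labelled by its membership in $c$. Logarithms are binary.

An expression is a string over $\Sigma\cup\{+,{}^*,(,),\varepsilon,\emptyset\}$, with the usual syntax and precedence. Its length is its total number of symbols, called *ordinary length* in [11]. A power $R^n$ always abbreviates $n$ copies written out. Let $K(c)$ be the length of a shortest expression for $c$, and put

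$$C_k=\{c:K(c)=k\},\qquad C_{\le k}=\{c:K(c)\le k\},\qquad N_{\le k}=|C_{\le k}|\le(\sigma+7)^k .$$

The learning bias is any strictly decreasing function of $K$. Thus $\mathit{BTD}(c)$ is the least number of examples for $c$ that refute every $c'\ne c$ with $K(c')\le K(c)$. One example per rival suffices, so $\mathit{BTD}(c)<N_{\le K(c)}$.

Our lower bounds use a standard observation.

**Lemma 1.** *Suppose that $c_1,\dots,c_d$ are strictly simpler than $c$, and that the symmetric differences $c\triangle c_i$ are pairwise disjoint. Then refuting all of them takes at least $d$ examples, so $\mathit{BTD}(c)\ge d$.*

*Proof.* An example refutes $c_i$ only if its word lies in $c\triangle c_i$. ∎

Since these rivals are strictly simpler, no rule for breaking ties can reduce the bound.

## 3 From average to expected dimension: sampling bias

A sampling bias is a probability distribution $v$ on concepts. We call it *aligned* if it has a constant value $v_k$ on each batch $C_k$, with $v_1\ge v_2\ge\cdots$. This includes every distribution allowed by the monotonicity conditions of [12]. Write $V_k=v_k|C_k|$ for the mass of a batch and $H(v)$ for the Shannon entropy. The average that we study is

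$$\overline D_k=\frac1{N_{\le k}}\sum_{c\in C_{\le k}}\mathit{BTD}(c).$$

A lower bound on this average constrains all aligned biases at once.

**Proposition 2.** *Suppose that $\overline D_k\ge2^{\delta k}$ for some $\delta>0$ and all large $k$. Then there is a constant $B$ such that every aligned $v$ satisfies*

$$\sum_kV_k2^{\delta k}\le \mathbb E_v[\mathit{BTD}]+B,\qquad H(v)\le\frac{\log(2\sigma+14)}{\delta}\,\log\bigl(\mathbb E_v[\mathit{BTD}]+B\bigr).$$

*Proof.* Choose $B$ with $2^{\delta k}\le\overline D_k+B$ for all $k$. Since $v_k\to0$, the distribution $v$ is the mixture of the uniform distributions on the sets $C_{\le k}$, with weights $\lambda_k=(v_k-v_{k+1})N_{\le k}$. Hence

$$\mathbb E_v[2^{\delta K}]\le\sum_k\lambda_k2^{\delta k}\le\sum_k\lambda_k\overline D_k+B=\mathbb E_v[\mathit{BTD}]+B .$$

The numbers $(2\sigma+14)^{-K(c)}$ sum to at most $1$, so Gibbs' inequality gives $H(v)\le\log(2\sigma+14)\,\mathbb E_v[K]$. Jensen's inequality gives $\delta\,\mathbb E_v[K]\le\log\mathbb E_v[2^{\delta K}]$. ∎

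## 4 Expected BTD for regular expressions (large alphabets)

Throughout this section, $\sigma$ exceeds a suitable absolute constant. The notation $O(\cdot)$ hides absolute constants, while $O_\sigma(\cdot)$ hides constants that may depend on $\sigma$.

Our targets will store a point of a vector space, and their rivals will store an affine subspace through that point. The number of targets times their dimension must exceed $N_{\le k}$ by an exponential factor. This calls for very efficient storage. Writing the data as a plain word gives $\sigma^k$ possibilities, against an upper bound of $(\sigma+7)^k$, and even this loss could cancel our gain. We will instead store data in fragments of arbitrary expressions. This lets us approach the growth rate of $N_{\le k}$ without knowing its value.

We begin with the words that will read the stored data. Fix distinct letters $x,y$, and let $Z$ be the set of words without the factor $xy$. Among the other letters choose a set $\Delta$ of twelve, and six more named

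$$\mathtt{open}_0,\quad \mathtt{open}_1,\quad \mathtt{close},\quad \mathtt{next},\quad \mathtt{idle},\quad \mathtt{ask}.$$

A *token* is one of the first five of these, or a word $\mathtt{ask}\,u$ with $u\in Z$. A *step* is a word $d\,e\,\tau\,xy$, where $d,e\in\Delta$ and $\tau$ is a token. A step contains $xy$ only at its end, so the steps form a prefix code. The *output* of a concatenation of steps is its sequence of tokens other than $\mathtt{idle}$.

In expressions, a set of letters stands for its parenthesised sum. We have

$$Zxy=\bigl((\Sigma\setminus\{x\})+xx^*(\Sigma\setminus\{x,y\})\bigr)^*xx^*y .$$

So there is an expression $Y$ of length $O(\sigma)$ for the words $\tau xy$, and $G=(\Delta\Delta Y)$ denotes the steps.

The next lemma is the Meyer–Stockmeyer construction for invalid computations [15]. We arrange it so that the machine affects only an additive term.

**Lemma 3.** *Consider a nondeterministic Turing machine that emits tokens other than $\mathtt{idle}$ from a finite set. It has one initially blank tape of $n$ cells over $\{0,1,\text{blank}\}$, whose ends it can detect. There is a set $W$ of concatenations of steps whose outputs are exactly the outputs of the accepting runs, and*

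$$K(\Sigma^*\setminus W)\le O(\sigma n)+B',$$

*where $B'$ depends on the machine and on $\sigma$, but not on $n$.*

*Proof.* Convert the machine into a nondeterministic one with a circular tape of $n$ cells that advances one cell at every move. It marks the first cell and the simulated head position, and uses a bounded number of laps for each simulated move. Its control does not depend on $n$. Its tape alphabet has $3\cdot2\cdot2$ letters, which we identify with $\Delta$.

Record a move that reads $d$, writes $e$ and emits $\tau$ as the step $de\tau xy$, with $\tau=\mathtt{idle}$ if nothing is emitted. Let $W$ consist of the records of accepting runs. A word lies in $W$ if and only if the following hold.

1. It spells an accepting path through the finite control.
2. Its first $n$ steps read the unmarked blank.
3. Step $t+n$, whenever it exists, reads the letter written in step $t$.

The words violating (1) form a regular language independent of $n$. Among the remaining words, those violating (2) or (3) are exactly those matching

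$$(\varepsilon+G)^{n-1}(\Delta\setminus\{\text{blank}\})\Sigma^*\;+\;\sum_{e\in\Delta}G^*\,\Delta\,e\,Y\,G^{n-1}(\Delta\setminus\{e\})\Sigma^* .$$

This expression has length $O(\sigma n)$. ∎

A *memory* is a list of languages $A_1,\dots,A_m\subseteq Z$, called its *cells*. A *probe* is a token sequence $\mathtt{next}^{\,i-1}\,\mathtt{ask}\,u$, and it *succeeds* if $i\le m$ and $u\in A_i$. For $\theta\in\{0,1\}$, a *$\theta$-clause* is a sequence of probes enclosed between $\mathtt{open}_\theta$ and $\mathtt{close}$. It succeeds if all its probes do.

**Lemma 4.** *There is an absolute constant $\kappa$ with the following property. Let $\theta\in\{0,1\}$, and let a memory have $m$ cells, each of complexity at most $j+6$. There is an expression of length at most $m(j+\kappa)+O(\sigma)$ such that a concatenation of steps whose output is a sequence of clauses matches it if and only if some $\theta$-clause succeeds.*

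*Proof.* For a letter $\iota$, put $\langle\iota\rangle=(\Delta\Delta\,\mathtt{idle}\,xy)^*\Delta\Delta\,\iota$. This has length $O(1)$. Using shortest expressions for the cells, define

$$R_{m+1}=\emptyset,\qquad R_i=\langle\mathtt{ask}\rangle(A_i)xy+\langle\mathtt{next}\rangle xy(R_{i+1}).$$

The required expression is

$$G^*\,\langle\mathtt{open}_\theta\rangle xy\,(R_1)^*\,\langle\mathtt{close}\rangle xy\,G^* .$$

It has the stated length. Because $A_i\subseteq Z$, every word matching $\langle\mathtt{ask}\rangle(A_i)xy$ is a concatenation of steps, as is every word matching $G$ or one of the factors $\langle\iota\rangle xy$. Steps form a prefix code, so any match respects the step boundaries of the input. Up to idle steps, $R_1$ matches exactly the successful probes, and the claim follows. ∎

We now look for cells that hold as much information as possible. A *template* is an expression over $\Sigma$ and two new letters $\square_1,\square_2$, called holes, each used at most once. Let $M_j$ be the number of languages denoted by templates of length at most $j$. Then $\sigma^j\le M_j\le(\sigma+9)^j$. Define

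$$b=\lfloor\sigma^{3/2}\rfloor,\qquad \rho=\max_{1\le j\le b}\frac{\log M_j-4}{j+\kappa}. \tag{1}$$

The bounds on $M_j$ give $\frac12\log\sigma\le\rho\le2\log\sigma$. We will store $\rho$ bits per symbol, and the next lemma shows that this is almost optimal.

**Lemma 5.** *There is $\eta=O(\sigma^{-3/2})$ such that $\log N_{\le k}\le(1+\eta)\rho k+O_\sigma(1)$ for all $k$.*

*Proof.* Take a parse tree of an expression of length at most $k$, with binary nodes for union and concatenation, and unary nodes for stars and pairs of parentheses. Weight each node by the number of symbols it contributes, which is at most two.

Repeatedly select a lowest node whose remaining subtree has weight at least $b/4$, and detach that subtree. At most $4k/b$ nodes are selected, and every resulting piece has weight less than $b/2+2$.

Call a node a *fork* if it has two children whose subtrees, in the original tree, both contain a selected node. There are at most $4k/b$ forks. Cut both edges below every fork. There are now $q\le q_0=12k/b+1$ pieces.

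If two cut edges hang from the same piece, their lowest common ancestor is a fork in that piece, so they are the two edges below it. Hence at most two cut edges hang from any piece. Replacing them by holes turns the pieces into templates of length at most $b$ and total length at most $k+q$.

Substitution of languages commutes with the regular operations. The original language is therefore determined by listing, in preorder, the number of holes, the length and the *language* of each template. By (1), $\log M_j\le\rho(j+\kappa)+4$ for every $j\le b$. Since $\log(3b)=O(\rho)$,

$$N_{\le k}\le\sum_{q\le q_0}(3b)^q\,2^{\rho(k+q+\kappa q)+4q}\le2^{\rho k+O(\rho q_0)} .$$

Substituting the value of $q_0$ finishes the proof. ∎

To serve as cells, languages must avoid a common factor $xy$. Over a large alphabet this costs only a constant fraction of them.

**Lemma 6.** *For every $1\le j\le b$ there are distinct letters $x,y$ and at least $M_j/4$ languages over $\Sigma$, each of complexity at most $j+6$, none of whose words contains $xy$.*

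*Proof.* Put $t=\sigma/20$. Call a template *sparse* if at most $t$ of its symbols lie outside $\Sigma$. There are eight kinds of such symbols, so the number of non-sparse templates of length at most $j$ is at most

$$\sum_{j'\le j}\ \sum_{i>t}\binom{j'}{i}8^i\sigma^{j'-i}\le2\sigma^j\sum_{i>t}\Bigl(\frac{8\mathrm e\,b}{\sigma i}\Bigr)^i\le2\sigma^j\sum_{i\ge1}\Bigl(\frac{160\,\mathrm e}{\sqrt\sigma}\Bigr)^i\le\frac{M_j}2 .$$

Thus at least $M_j/2$ languages have a sparse template of length at most $j$.

A sparse template has at most $t+1$ maximal runs of letters from $\Sigma$. Call an occurrence of a letter *outer* if it is among the first two or the last two of its run. Any other occurrence is unstarred and has two unstarred letters as neighbours. It is therefore always matched directly after its left neighbour and directly before its right neighbour.

So if a word of the language has a factor in $\Sigma^2$, this factor either appears in the template or is matched by two outer occurrences. The number of such factors is at most

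$$b+16(t+1)^2\le\sigma(\sigma-1)/6 .$$

Choose six distinct letters $x,y,x_1,y_1,x_2,y_2$ uniformly at random. Each of these languages avoids all three factors $xy$, $x_1y_1$, $x_2y_2$ with probability at least $1/2$. Fix a choice that works for at least $M_j/4$ languages.

Replace each $\square_i$ by $(x_iy_i)$, which adds at most six symbols to a template. Since the six letters are distinct, the resulting words avoid $xy$, and their factors $x_iy_i$ are exactly the images of the holes. The replacement can thus be undone on words, so the languages remain distinct. ∎

We can now prove the main result.

**Theorem 7.** *There are absolute constants $\alpha>0$ and $\sigma_0$ such that, for every alphabet size $\sigma\ge\sigma_0$ and all $k$ sufficiently large in terms of $\sigma$,*

$$\overline D_k\ge2^{\alpha k/\sigma}.$$

*Proof.* **Registers.** Let $j$ attain the maximum in (1). Lemma 6 gives letters $x,y$ and a family $\mathcal A$ of $M\ge M_j/4$ cells. Choose a finite set $U\subseteq Z$ such that the sets $A\cap U$, for $A\in\mathcal A$, are distinct.

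A *page* is a list containing each member of $\mathcal A$ exactly once. Fix an injection from $\{0,1\}^\beta$ into the pages, where

$$\beta=\lfloor\log M!\rfloor\ge M(\log M-2)\ge M\rho(j+\kappa).$$

Let $s$ be a large multiple of $\beta$. A *register* holds a value $a\in\{0,1\}^s$ as $s/\beta$ pages, whose cells we denote by $A(a,1),\dots,A(a,Ms/\beta)$. In Lemma 4 a register costs at most

$$(j+\kappa)Ms/\beta\le s/\rho\quad\text{symbols}. \tag{2}$$

To *test* whether a register holds $a$, probe its $i$-th cell with every $u\in A(a,i)\cap U$, for every $i$. If the register holds $a'$, all these probes succeed exactly when

$$A(a,i)\cap U\subseteq A(a',i)\cap U\quad\text{for all }i.$$

Every page contains the same cells, so the sizes on the two sides have the same sum over $i$. The inclusions then force equality throughout. Thus the test succeeds if and only if $a=a'$.

**The machine.** Let $g$ and $\ell$ be integers depending only on $\sigma$, to be chosen below. Let $p$ be the largest prime below $2^s$. By Bertrand's postulate, $p>2^{s-1}$. We write elements of $\mathbb F_p$ with $s$ bits, and use two memory layouts.

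- Layout 0 has a register $(h,i)$ for $1\le h\le g$ and $1\le i\le\ell$.
- Layout 1 has a register $(h,i)$ for $0\le h\le g$ and $2\le i\le\ell$.

Addresses in $\theta$-clauses refer to layout $\theta$. Consider a machine that guesses a matrix $P\in\mathbb F_p^{g\times\ell}$, one entry at a time and row by row. After guessing $P_{h,i}$ it emits the following clauses.

- For each $a\in\mathbb F_p$ with $a\ne P_{h,i}$, it emits a 0-clause testing that register $(h,i)$ holds $a$.
- If $i\ge2$, then for each $z\in\mathbb F_p\setminus\{0\}$ and each $a\in\mathbb F_p$ with $a\ne P_{h,i}-zP_{h,i-1}$, it emits a 1-clause testing that register $(0,i)$ holds $z$ and register $(h,i)$ holds $a$.

It accepts after the last entry.

The machine keeps only two entries of $P$ at a time. Its tape holds an absolute number of $O(s)$-bit integers, which suffices for finding $p$ by trial division and for the arithmetic. It also holds address counters of $O_\sigma(\log s)$ bits. The indices $h,i$ and the table of pages belong to the finite control. Hence $n=\gamma_0s$ tape cells suffice for all large $s$, where $\gamma_0$ is an absolute integer. The machine obtains $s$ from the tape length, so it does not depend on $s$.

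Let $W$ be given by Lemma 3, and let $W(P)\subseteq W$ be the nonempty set of words whose output is the one produced for $P$. To a memory in layout $\theta$ we associate the union of $\Sigma^*\setminus W$ and the language from Lemma 4. If the memory has $\mu$ registers, then by (2) this concept has complexity at most $\mu s/\rho+\gamma_1\sigma s$ for large $s$. Here $\gamma_1\ge1$ is absolute, and in particular independent of $g$ and $\ell$. Put

$$X=\lceil\gamma_1\sigma\rho\rceil,\qquad \ell=4X,\qquad g=8X .$$

The complexity is then at most $(\mu+X)s/\rho$.

**Targets.** Store the entries of $P$ in layout 0, and call the associated concept $c_P$. A word of $W(P')$ has a successful 0-clause exactly when $P'\ne P$. So the sets $W(P)$ partition $W$, and

$$c_P=\Sigma^*\setminus W(P),\qquad K(c_P)\le k_1:=(g\ell+X)s/\rho .$$

These are $p^{g\ell}$ distinct concepts.

**Rivals.** For $r=(r_2,\dots,r_\ell)\in(\mathbb F_p\setminus\{0\})^{\ell-1}$, use layout 1. Store $r_i$ in register $(0,i)$, and store $P_{h,i}-r_iP_{h,i-1}$ in register $(h,i)$ for $h\ge1$. Call the associated concept $c_{P,r}$. There are $(g+1)(\ell-1)\le g\ell-4X$ registers, so

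$$K(c_{P,r})\le k_0:=(g\ell-3X)s/\rho .$$

A word of $W(P')$ has no successful 1-clause exactly when

$$P'_{h,i}-r_iP'_{h,i-1}=P_{h,i}-r_iP_{h,i-1}\qquad(1\le h\le g,\ 2\le i\le\ell).$$

Equivalently, $P'-P$ lies in the space $\Lambda_r$ of matrices whose rows are all multiples of $(1,r_2,r_2r_3,\dots,r_2\cdots r_\ell)$. Therefore

$$c_P\triangle c_{P,r}=\bigcup_{T\in\Lambda_r\setminus\{0\}}W(P+T).$$

A nonzero matrix in $\Lambda_r$ determines $r$. For fixed $P$, these differences are thus pairwise disjoint. By Lemma 1,

$$K(c_P)>k_0\quad\Longrightarrow\quad\mathit{BTD}(c_P)\ge(p-1)^{\ell-1}. \tag{3}$$

**Counting.** We have $X=O(\sigma\log\sigma)$ and $\eta=O(\sigma^{-3/2})$. For $\sigma\ge\sigma_0$, it follows that

$$\eta(g\ell+X)\le33\eta X^2\le X .$$

Given a large $k$, take the largest multiple $s$ of $\beta$ with $k_1\le k$. Then $k=k_1+O_\sigma(1)$, and Lemma 5 gives

$$\log N_{\le k_0}\le(g\ell-2X)s+O_\sigma(1),\qquad \log N_{\le k}\le(g\ell+2X)s+O_\sigma(1).$$

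The number of targets is at least $2^{g\ell(s-1)}$, and all of them lie in $C_{\le k}$. By the first inequality, at least half of them satisfy the hypothesis of (3) when $s$ is large. By the second,

$$\log\overline D_k\ \ge\ g\ell s+(4X-1)s-(g\ell+2X)s-O_\sigma(1)\ \ge\ Xs$$

for large $s$. Finally, $k\le34X^2s/\rho$ and $X\le2\gamma_1\sigma\rho$, so $Xs\ge k/(68\gamma_1\sigma)$. We may take $\alpha=1/(68\gamma_1)$. ∎

For each fixed $\sigma\ge\sigma_0$ we thus have $\overline D_k=2^{\Theta(k)}$, with constants depending on $\sigma$. Since $\overline D_k$ is a weighted mean of batch averages, the average over the single batch $C_k$ is also at least $2^{\alpha k/\sigma}$ for infinitely many $k$. Proposition 2 now gives the consequence for sampling.

**Corollary 8.** *Let $\sigma\ge\sigma_0$, and let $v$ be an aligned sampling bias with finite expected BTD. Then*

$$\sum_kV_k\,2^{\alpha k/\sigma}<\infty\qquad\text{and}\qquad H(v)=O_\sigma\bigl(\log(2+\mathbb E_v[\mathit{BTD}])\bigr).$$

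Conversely, $V_k=O((\sigma+8)^{-k})$ gives a finite expectation, because $\mathit{BTD}(c)<(\sigma+7)^{K(c)}$. Geometric decay is therefore the right condition, and only its rate remains undetermined.

## 5 Worst-case BTD for two or more letters (expressions and NFAs)

For the worst case, a direct construction works over two letters. It also applies when $K(c)$ is the least number of states of a nondeterministic finite automaton (NFA) for $c$, with the BTD defined accordingly. In this section, hidden constants may depend on $\sigma$ and on the parameter $\zeta$ below.

**Theorem 9.** *Fix $\sigma\ge2$. The maximum BTD over the concepts of complexity at most $k$ is $2^{\Theta(k)}$ for expression length, and $2^{\Theta(k^2)}$ for NFA states. For any fixed $0<\zeta<1$, the lower bounds hold even if the teacher of $c$ need only refute the concepts of complexity at most $\zeta K(c)$.*

*Proof.* The upper bounds follow by counting expressions and automata. For the lower bounds we first use the alphabet $\{0,1,a,\#\}$.

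Let $n\ge3$ be odd. The numbers $q_0=n$, $q_1=n+1$ and $q_2=n+2$ are pairwise coprime, and we put $Q=q_0q_1q_2$. For $r\ge1$, let $u_1,\dots,u_m$ list the $m=2^r$ *addresses* in $\{0,1\}^r$ in increasing order. A word is *well formed* if it has the form

$$u_1a^{e_1}\#\,u_2a^{e_2}\#\cdots u_ma^{e_m}\#$$

with all $e_i\ge0$. Its $i$-th block is *good* if $q_0q_1\mid e_i$, and *bad* otherwise. The word is *mixed* if it has blocks of both kinds.

Let $J$ consist of all ill-formed words and all mixed words. For $f:\{0,1\}^r\to\{0,1\}$, define

$$\begin{aligned}
c&=J\cup\{\text{well-formed words with }Q\mid e_i\text{ for all }i\},\\
c_f&=J\cup\{\text{well-formed words with }q_{f(u_i)}\,q_2\mid e_i\text{ for all }i\}.
\end{aligned}$$

Accepting all ill-formed words makes them useless as examples, a device also used in [2].

**The differences are disjoint.** We have $c\subseteq c_f$. A word in $c_f\setminus c$ is well formed and not mixed. If all its blocks were good, it would belong to $c$, so all are bad. Each $e_i$ is then divisible by exactly one of $q_0,q_1$, namely $q_{f(u_i)}$. Hence the word determines $f$.

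**The target is complex.** Suppose that an NFA with fewer than $Q$ states accepts $c$. Take an accepting path for the well-formed word with every $e_i=Q$. Within the letters $a$ of block $i$, this path has a cycle of some length $1\le\lambda_i<Q$.

If $q_0q_1\mid\lambda_i$ for some $i$, traverse that cycle once more. All blocks remain good, but $Q\nmid e_i$. Otherwise, traverse each of the $m$ cycles once more, which makes all blocks bad. In both cases the NFA accepts a word outside $c$, a contradiction.

So $c$ needs at least $Q$ states. An expression of length $k$ has an equivalent NFA with at most $k+1$ states, and therefore $K(c)\ge Q-1$ for both measures.

**The rivals are simple.** A word is ill formed exactly when one of the following holds.

- It is not a nonempty concatenation of words from $(0+1)(0+1)^*a^*\#$.
- It has a maximal run of bits whose length is not $r$.
- Its first address is not $0^r$, or its last is not $1^r$.
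- It has consecutive addresses $u,u'$ such that $u=1^r$, or such that $u=z01^t$ and $u'\ne z10^t$.

Choosing $t$ and the position of a wrong bit describes the last case by $O(r^2)$ expressions of length $O(r)$. The other cases cost $O(r^2)$ in total. The exponents of good and bad blocks are described by

$$(a^{q_0q_1})^*\qquad\text{and}\qquad(a^{q_0q_1})^*a(\varepsilon+a)^{q_0q_1-2},$$

each placed between a bit and $\#$. Hence $J$ has an expression of length $O(n^2+r^3)$. With $F_\theta=f^{-1}(\theta)$, we have

$$c=J+\bigl((0+1)^*(a^Q)^*\#\bigr)^*,\qquad c_f=J+\bigl(F_0(a^{q_0q_2})^*\#+F_1(a^{q_1q_2})^*\#\bigr)^* .$$

Any $F\subseteq\{0,1\}^r$ has an expression of length $O(2^r)$, obtained by branching on successive bits. It also has an NFA with $O(2^{r/2})$ states, by a standard construction (see [10]). Take an outgoing binary tree for the first $\lfloor r/2\rfloor$ bits and an incoming binary tree for the last $r-\lfloor r/2\rfloor-1$ bits. For each word of $F$, join the corresponding leaves by a transition on the remaining bit.

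It follows that $K(c)=O(n^3+r^3)$ for both measures, while

$$K(c_f)=\begin{cases}O(n^2+2^r)&\text{for expression length},\\ O(n^2+2^{r/2})&\text{for NFA states}.\end{cases}$$

**Choice of parameters.** Encode the four letters by the four words of length two over two letters of $\Sigma$. This preserves disjointness and changes the upper bounds by constant factors. It preserves the lower bound $Q-1$, since an NFA for the encoded language gives one for $c$ on the same states.

Choose $n$ with $n^3=\Theta(k)$, with a small enough constant that $K(c)\le k$ for large $k$ when $r=O(\log k)$. For a sufficiently small constant $\delta>0$, take the largest $r$ with $2^r\le\delta k$ in the case of expressions, and with $2^{r/2}\le\delta k$ in the case of NFAs. For large $k$, all $2^{2^r}$ rivals have complexity at most $\zeta K(c)$. Lemma 1 gives $2^{\Omega(k)}$ and $2^{\Omega(k^2)}$ examples, respectively. ∎

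## 6 Discussion

Deterministic automata and regular expressions describe the same concepts, yet they permit very different sampling biases. When the learner counts states, batch masses proportional to $k^{-4}$ give a finite expected BTD. When it counts the symbols of an expression over a large alphabet, an aligned bias must decay geometrically and cannot have infinite entropy. The trade-off studied in [12] therefore depends on the representation as well as on the expressiveness of the class.

Theorem 7 concerns the mean. Its targets may form an exponentially small fraction of $C_{\le k}$, so it does not say that a typical language is hard to teach. Its proof is specific to ordinary length, and the threshold $\sigma_0$, which we have not optimised, is large.

For two letters we have settled only the worst case. The obstacle to the average is Lemma 6. Over a small alphabet even a short expression can contain $\Sigma^*$, and then no marker separates one probe from the next. Whether the average is exponential for binary expressions remains open, as does its order of growth for nondeterministic automata.
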